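# Bayesian Learning via Sparse Schrödinger–Föllmer Flows: Mean-Field Collapse and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-based samplers scale to hierarchical Bayesian models by restricting which variables each coordinate of the drift may read. We determine what the optimal restricted sampler computes as the number $N$ of data points grows. With isotropic noise, every architecture with $o(N^2)$ dependencies fails in the way mean-field variational inference does, whatever its capacity. Barring ties, its optimum keeps a single posterior mode, and it underestimates the variance of that mode by an explicit amount. The failure has a sharp remedy: a decoupled drift is asymptotically exact if and only if the diffusion coefficient of the global variable is $o(1/N)$ times that of the local variables. At the critical scale the mode weights are tempered at an explicit temperature. We also give a finite-sample guarantee that is uniform in $N$.

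## 1 Introduction

Samplers based on stochastic control learn a drift that carries a point mass to a target distribution in finite time (Tzen and Raginsky, 2019; Vargas et al., 2021; Zhang and Chen, 2022). They are trained like variational inference (VI), yet the minimiser of their objective samples the exact posterior.

We ask whether this guarantee survives the restrictions that large datasets impose. Consider a model with a global variable $\phi\in\mathbb R^d$ and local variables $\theta_i\in\mathbb R^{d'}$:
$$\phi\sim p(\phi),\qquad(\theta_i,x_i)\mid\phi\sim p(\theta,x\mid\phi)\quad\text{iid},\qquad i=1,\dots,N.\tag{1}$$
Its posterior factorises as $\pi=\pi_0(\phi)\prod_i\pi_i(\theta_i\mid\phi)$. Vargas et al. (2021, Section 2.3) observed that the optimal drift nevertheless couples all the variables, which rules out mini-batching. They proposed a *decoupled* drift, in which each local variable reads only itself, its data point and the global variable. They expected this class to be rich enough to reach the posterior. They also raised the problem of recasting the Schrödinger bridge so that its optimal drift decouples.

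**Contributions:**

- We solve the restricted control problem asymptotically for every sparse dependency graph, allowing arbitrary nonlinear and path-dependent drifts. With isotropic noise the optimum collapses to one mode and obeys a Bernstein–von Mises theorem with too small a covariance (Theorem 1).
- We solve the decoupled problem at the critical noise scale, and show that this scale is a sharp threshold for all sparse graphs (Theorem 2 and Corollary 1).
- We show that lowering the global noise decouples the optimal drift to any prescribed accuracy, with an explicit finite-sample bound (Theorem 3).

The results reflect the order in which the flow resolves its variables. The global variable has posterior variance of order $1/N$, so under isotropic noise it is resolved *after* the local variables that depend on it. The local variables must then coordinate among themselves, and a sparse drift cannot do this cheaply enough.

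### 1.1 Notation

We write $|v|_A^2=v^\top Av$, $\int|v|^2_{dM}=\int v_s^\top dM(s)\,v_s$, and $A+r$ for $A+rI$. The projection of $v$ onto the centred ball of radius $\lambda$ is $[v]_\lambda$. The constant $c$ may change from line to line. All densities in (1) are strictly positive.

Index the global variable by $0$ and the local variables by $1,\dots,N$. A *sampler* is the law $Q$ of a weak solution of
$$d\Theta^j_t=u^j_t\,dt+\sqrt{\gamma_j}\,dB^j_t,\qquad\Theta_0=0,\qquad t\in[0,1],$$
where $u$ is a progressively measurable function of the path and $\int_0^1|u|^2dt<\infty$ almost surely. The drift may depend on the data in any way. We take $\gamma_1=\dots=\gamma_N=\gamma$ and put
$$\kappa_N=\frac{\gamma}{N\gamma_0}.$$
Isotropic noise corresponds to $\kappa_N=1/N$.

### 1.2 Schrödinger–Föllmer Processes and Structured Drifts

The Schrödinger–Föllmer process of a density is the driftless process reweighted to have that terminal density (Föllmer, 1985; Dai Pra, 1991). Let $P$ be its law for the posterior $\pi$. Up to the log evidence, the objective of the neural Schrödinger–Föllmer sampler of Vargas et al. is $D_{\rm KL}(Q\|P)$.

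When each coordinate reads only itself, minimising this objective is exactly mean-field VI (Lacker et al., 2024; see also Jackson and Lacker, 2023). Once coordinates read one another, their paths can carry shared randomness and messages. Linear strategies need not be optimal in such control problems, even in the Gaussian case (Witsenhausen, 1968).

Wu and Li (2026) formulate bridges with drifts constrained by a causal graph. Gottwald et al. (2025) approximate diffusion scores by local ones, and Zhang et al. (2026) relate the failure of local denoisers to symmetry breaking. To our knowledge, the large-sample behaviour of the constrained minimiser has not been determined before.

## 2 Stochastic Control Formulation with Local and Global Variables

**Definition 1.** A *dependency graph* $G$ assigns to each coordinate $j$ a set of inputs $\mathcal I_j\ni j$. A sampler is *$G$-local* if each $u^j$ depends only on the past of the coordinates in $\mathcal I_j$. A sequence of graphs is *sparse* if $\sum_{i\ge1}|\mathcal I_i|=o(N^2)$. The *decoupled* graph has $\mathcal I_0=\{0\}$ and $\mathcal I_i=\{0,i\}$.

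Put
$$\mathrm{Gap}_N(G)=\inf\{D_{\rm KL}(Q\|P):Q\text{ is }G\text{-local}\}.$$
A *near-minimiser* is a sequence of $G$-local samplers within $o(1)$ of this infimum. Graphs and noise levels do not depend on the data. Appendix A.1 shows that the gap and the optimal terminal laws depend on $(\gamma,\gamma_0)$ only through $\kappa_N$. In particular, tuning a common $\gamma$ changes neither.

The data are iid, and limits are in probability over the data. Theorems 1 and 2 and Corollary 1 use three assumptions.

**(A1) Regular modes.** There are distinct points $\phi_1,\dots,\phi_K$, weights $w_k>0$, positive definite matrices $A_k$ and estimators $\hat\phi_k\to\phi_k$ such that
$$\Big\|\pi_0-\sum_kw_k\,\mathcal N\big(\hat\phi_k,(NA_k)^{-1}\big)\Big\|_{\rm TV}\to0.$$

**(A2) Smoothness.** The functions $\ln p(\phi)$, $\ln p(x\mid\phi)$ and $\ln p(\theta\mid x,\phi)$ are $C^2$ in $\phi$. Their first two derivatives are bounded by $F(\theta,x)e^{c|\phi|}$, where $F\ge1+|\theta|^2$. For some $c_0>0$ and all $k$,
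$$\mathbb E_x\int e^{c_0F(\theta,x)}p(\theta\mid x,\phi_k)\,d\theta<\infty.$$

**(A3) Distinct local means.** The functions $m_k(x)=\mathbb E[\theta\mid x,\phi_k]$ are distinct in $L^2$.

For $K=1$, (A1) is the usual Bernstein–von Mises theorem and (A3) is empty.

Let $\theta\sim p(\cdot\mid x,\phi_k)$ and $\psi=\nabla_\phi\ln p(\theta\mid x,\phi_k)$. With $B$ an independent Brownian motion, define
$$M_k(s)=\mathbb E_x\,\mathrm{Cov}\big(\mathbb E[\psi\mid x,\,s\theta+B_s]\;\big|\;x\big).$$
This increases continuously from $0$ to the *missing information* $M_k=\mathbb E_x\mathrm{Cov}(\psi\mid x)$. The *complete information* is $C_k=A_k+M_k$.

### 2.1 Collapse of Sparse Drifts

**Theorem 1.** *Let $\kappa_N\to0$, which includes isotropic noise. Let $G$ be any sparse sequence of graphs with $|\mathcal I_0|/N\to\beta\in[0,1]$, and put*
$$g_k=\tfrac12\ln\det(C_kA_k^{-1})-\tfrac\beta2\operatorname{tr}(C_k^{-1}M_k).$$
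*Then*
$$\mathrm{Gap}_N(G)\to\min_k\,(g_k-\ln w_k).$$
*If a unique $k$ attains the minimum, then under every near-minimiser*
$$\sqrt N(\Theta^0_1-\hat\phi_k)\Rightarrow\mathcal N\big(0,\;C_k^{-1}+\beta\,C_k^{-1}M_kC_k^{-1}\big).$$
*In particular, all other modes receive vanishing mass. The same holds if only Markov drifts are allowed.*

The proof is in Appendix B. The true covariance at mode $k$ is
$$A_k^{-1}=C_k^{-1}+C_k^{-1}M_kC_k^{-1}+C_k^{-1}M_kC_k^{-1}M_kC_k^{-1}+\cdots.$$
The decoupled drift recovers the first term of this series, and no sparse drift recovers more than two. The graph matters only through $\beta$, so passing messages among the local variables gains nothing.

### 2.2 The Critical Window and a Sharp Threshold

For the decoupled graph we can follow the transition from collapse to exactness. When $\kappa_N$ has a finite positive limit, we assume that
$$\varrho=\frac{\mathbb E_x|m_k(x)-m_l(x)|^2}{|\phi_k-\phi_l|^2}\quad\text{is the same for all }k\ne l.\tag{2}$$
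This is automatic for $K=2$. For $K=1$ set $\varrho=0$.

**Theorem 2.** *Let $G$ be the decoupled graph and let $\kappa_N\to\kappa\in(0,\infty]$. If $\kappa<\infty$, assume (2) and put $\eta=\kappa/(\kappa+\varrho)$. Otherwise put $\eta=1$. Define*
$$\Lambda_k(r)=A_k+r+M_k(r/\kappa),\qquad g_k(\kappa)=\frac12\int_0^\infty\operatorname{tr}\big[(A_k+r)^{-1}-\Lambda_k(r)^{-1}\big]dr.$$
*Then*
$$\mathrm{Gap}_N(G)\to-\eta\ln\sum_k\big(w_ke^{-g_k(\kappa)}\big)^{1/\eta}.$$
*Under every near-minimiser, the probability that $\Theta_1^0$ is closest to $\phi_k$ tends to*
$$q_k^*\propto\big(w_ke^{-g_k(\kappa)}\big)^{1/\eta}.$$
*Conditionally on that event, $\sqrt N(\Theta^0_1-\hat\phi_k)\Rightarrow\mathcal N\big(0,\int_0^\infty\Lambda_k(r)^{-2}dr\big)$.*

The proof is in Appendix C. The sampler weights the modes as a cold posterior at temperature $\eta$ would. Letting $\kappa\to0$ in the formulas gives Theorem 1 with $\beta=0$, and $\kappa=\infty$ gives the exact posterior.

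**Corollary 1.** *Suppose some $M_k\neq0$, and let $G$ be any sparse sequence containing the decoupled graph. The following are equivalent:*

1. *$N\gamma_0/\gamma\to0$.*
2. *$\mathrm{Gap}_N(G)\to0$.*
3. *Some $G$-local samplers satisfy $\|Q-P\|_{\rm TV}\to0$.*

The proof is in Appendix D. By the third statement, the threshold cannot be avoided by training with another loss that controls the total variation between path measures.

### 2.3 Theoretical Guarantees at Finite Sample Size

The next result does not use (A1)–(A3). It allows any shape for the global posterior.

**Theorem 3.** *Let $\pi_0$ have a finite second moment. Suppose each $-\ln\pi_i(\cdot\mid\phi)$ is the sum of an $\alpha$-strongly convex function and a function of oscillation at most $\omega$. Suppose also that $\ln\pi_i$ is $C^2$ with $\|\nabla_\theta\nabla_\phi\ln\pi_i\|_{\rm op}\le L$. Then some decoupled Markov drift satisfies*
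$$D_{\rm KL}(Q_1\|\pi)\le D_{\rm KL}(Q\|P)\le\frac{L^2e^{2\omega}}{\alpha^2\kappa_N}\,I\big(\phi;\sqrt{\alpha N\kappa_N}\,\phi+\xi\big),$$
*where $Q_1$ is the terminal law, $I$ is mutual information, $\phi\sim\pi_0$, and $\xi$ is an independent standard Gaussian. If $\mathbb E_{\pi_0}\min_k|\phi-\hat\phi_k|^2\le d\sigma^2/N$ for some $K$ points $\hat\phi_k$, then this mutual information is at most $\ln K+\frac d2\ln(1+\alpha\sigma^2\kappa_N)$.*

The proof is in Appendix E. With the other constants fixed, the choice $\gamma_0=\gamma/(N\kappa)$ gives error $O(\ln\kappa/\kappa)$ for the joint law of all $N+1$ variables, uniformly in $N$.

## 3 Connections Between Sparse Flows and Variational Inference

Mean-field VI is known to underestimate posterior variance (Wang and Blei, 2019). In unimodal latent variable models its limit is governed by the complete information (Han and Yang, 2019; Zhang and Yang, 2023). Keeping $\phi$ as one block gives covariance $C^{-1}$ and gap $\frac12\ln\det(CA^{-1})$. These are the constants of Theorem 1 at $\beta=0$. At $\beta=1$, our optimal construction draws the local variables independently and then draws $\phi$ conditionally on them, as collapsed VI does (Teh et al., 2006).

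Sheng et al. (2025) prove mode collapse for mean-field minimisers, and Soletskyi et al. (2024) study collapse in the training dynamics of VI. Theorem 1 concerns global minimisers over a class whose terminal laws need not factorise and can be mixtures. Its content is that the path-space objective charges at least as much for using this freedom as it pays back.

## 4 Worked Examples

**Gaussian random effects.** Let $\theta_i\mid\phi\sim\mathcal N(\phi,1)$ and $x_i\mid\theta_i\sim\mathcal N(\theta_i,3)$, with a Gaussian prior and data from the model. Then $A=1/4$, $M=3/4$ and $C=1$. The theorems give the following limits.

| Drift and noise | Gap | Variance of $\sqrt N(\phi-\hat\phi)$ | Coverage of the 95% interval |
|---|---|---|---|
| Decoupled, isotropic | $\ln2$ | $1$ | 67.3% |
| Sparse with $\beta=1$, isotropic | $\ln2-3/8$ | $7/4$ | 80.5% |
| Decoupled, $N\gamma_0/\gamma\to0$ | $0$ | $4$ | 95% |

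Here $L=1$, $\omega=0$, $\alpha=4/3$ and $M(s)=\alpha^{-1}-(\alpha+s)^{-1}$. Hence $g(\kappa)\sim\ln\kappa/(2\alpha^2\kappa)$ as $\kappa\to\infty$. So the rate and the leading constant in Theorem 3 are both attained.

**A sign ambiguity.** Let $\theta_i\mid\phi\sim\mathcal N(\phi,1)$ and $x_i\mid\theta_i\sim\mathrm{Bern}(f(\theta_i^2))$, where $f$ is smooth, strictly increasing and bounded away from $0$ and $1$. A nonzero true parameter gives two mirror-image modes. Choose a Gaussian prior that weights them $(0.6,0.4)$. With isotropic noise, every optimal sparse sampler has limiting weights $(1,0)$. The optimal decoupled sampler has weights $(9/13,4/13)$ at $\kappa=\varrho$, and $(0.6,0.4)$ at $\kappa=\infty$.

## 5 Discussion and Future Directions

With isotropic noise, a decoupled control sampler for (1) has the same limiting gap and global marginal as mean-field VI. Lowering the global noise below the scale $1/N$ restores exactness and keeps the structure needed for mini-batching. Standardising the variables of a unimodal posterior is not enough, since it only reaches $\kappa_N\asymp1$.

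Our results concern continuous time and near-minimisers, and do not address discretisation or training dynamics. The asymptotic results assume a fixed global dimension and regular modes. Drifts in which every local variable reads a statistic pooled over all the local states are not sparse. The construction in Theorem 2 uses memory of the global path, so for Markov drifts its value is only proved to be a lower bound. The critical Markov value, and the critical window without (2), remain open.

## Appendix A Auxiliary Results

### A.1 Change of Coordinates

Put
$$s=\frac{t}{\gamma(1-t)},\qquad Y^j_s=\frac{\Theta^j_t}{(1-t)\sqrt{\gamma\gamma_j}},\qquad(\phi,\theta)=\Theta_1.$$
This is the standard passage to stochastic localisation (Eldan, 2013; Klartag and Putterman, 2023). A Föllmer process is a mixture of Brownian bridges. Under it,
$$Y^0_s-s\sqrt{N\kappa_N}\,\phi\qquad\text{and}\qquad Y^i_s-s\theta_i$$
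are independent standard Brownian motions, independent of $(\phi,\theta)$. In the filtration $\mathcal F_s$ of $Y$, its drift is the conditional mean of $(\sqrt{N\kappa_N}\phi,\theta)$.

The change of coordinates acts on each coordinate separately and has no memory. It therefore preserves locality, the Markov property and relative entropy. We again write $dY=u\,ds+dB$ under $Q$. On bounded time intervals, $\mathbb B$ denotes the law under which $Y$ is standard Brownian motion.

Let $R$ be the Föllmer law of a positive density, driven by the Brownian motion $W$. Let $b$ be the drift of $Q$ minus that of $R$. By Girsanov's theorem (Liptser and Shiryaev, 2001, Chapter 7), $Q\ll R$ and
$$\ln\frac{dQ}{dR}=\int b^\top dB+\frac12\int|b|^2ds\qquad Q\text{-a.s.}$$
We call such an expression, restricted to any coordinates and time interval, a *Girsanov term*. Its *energy* is $\int|b|^2ds$. Under $R$, its exponential means $\exp(\int b^\top dW-\frac12\int|b|^2ds)$, set to zero once the energy is infinite. This is an $R$-supermartingale.

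### A.2 Expansion Around a Mode

Fix a mode $k$, whose index we drop when possible, and let $h=\sqrt N(\phi-\hat\phi)$. Let $R=R_k$ be the Föllmer law of
$$\mathcal N\big(\hat\phi,(NA)^{-1}\big)\otimes\prod_i\pi_i(\cdot\mid\hat\phi).$$
Its coordinates are independent Markov processes, so the relative drift $b$ is $G$-local whenever $Q$ is.

For the global coordinate we also use the clock $r=\kappa_Ns$ and the process $Z_r=\sqrt{\kappa_N}(Y^0_s-s\sqrt{N\kappa_N}\hat\phi)$. With $b^0$ and $B^0$ rescaled to this clock,
$$dZ_r=(A+r)^{-1}Z_r\,dr+b^0_r\,dr+dB^0_r,\qquad Z_r/r\to h.\tag{3}$$

Let $\psi_i$ be $[\nabla_\phi\ln\pi_i(\theta_i\mid\hat\phi)]_{N^{1/4}}$ minus its $R$-mean. The martingale
$$\psi^i_s=\mathbb E_R[\psi_i\mid\mathcal F_s]=\int_0^s\sigma^i\,dW^i$$
is a function of $(s,Y^i_s,x_i)$. For a set $I$ of local indices put $S^I=N^{-1/2}\sum_{i\in I}\psi^i$. We omit $I$ when it contains all of them. Put $t_i=\operatorname{tr}\langle\psi^i\rangle_\infty$ and $F_i=F(\theta_i,x_i)$.

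**Lemma 1.** *Fix finitely many deterministic sequences of sets $I$ with $|I|/N\to\beta_I$. Every subsequence has a further subsequence along which, for almost all data, (A1) holds and:*

**(a)** *$N^{-1}\sum_i\mathbb E_R[e^{c_0F_i/2}+t_i^2]=O(1)$ and $N^{-1}\sum_i|\mathbb E_R\theta_i-m(x_i)|^2\to0$. Also $\mathbb E_R\exp(\lambda\operatorname{tr}\langle S\rangle_\infty)=O(1)$ for every $\lambda$.*

**(b)** *$\langle S^I\rangle_s\to\beta_IM(s)$ in $R$-probability, uniformly in $s\le\infty$.*

**(c)** *$\ln(dP/dR)=\ln w+h^\top S_\infty-\frac12|h|_M^2+o_R(1)$.*

**(d)** *$|\ln(dP/dR)|\le e^{c|h|}\Upsilon_N$, where $\Upsilon_N$ depends only on the local variables and is bounded in $L^4(R)$.*

*Proof.* For $\phi$ near $\phi_k$, (A2) gives $p(\theta\mid x,\phi)\le e^{c_0F/2}p(\theta\mid x,\phi_k)$. Consider the moments, given $x$, of $\theta$, of the score and Hessian, and of the conditional mean of the score given $s\theta+B_s$. By dominated convergence they are continuous in $\phi$, with integrable envelopes. The uniform law of large numbers therefore applies to their averages at $\hat\phi$.

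Fourth moments are bounded on average, so clipping changes $S$ by $o(1)$ in $L^2$. The Burkholder–Davis–Gundy inequality gives $\mathbb E_Rt_i^2\le c\,\mathbb E_R|\psi_i|^4$. This proves the first two claims of (a) and $\mathbb E_R\langle S^I\rangle_s\to\beta_IM(s)$. Chebyshev's inequality and monotonicity in $s$ give (b).

The conditional variance of $\psi_i$ is at most $N^{1/2}$. The energy inequality for increasing processes then gives $\mathbb E_Rt_i^n\le n!\,N^{(n-1)/2}\mathbb E_Rt_i$. So $\mathbb E_Re^{\lambda t_i/N}\le1+2\lambda\mathbb E_Rt_i/N$ for $\lambda\ge0$ and large $N$. Independence completes (a).

Let $f_N$ be the posterior density of $h$. Then
$$\ln\frac{dP}{dR}=\ln\frac{f_N(h)}{\mathcal N(h;0,A^{-1})}+\sum_i\ln\frac{\pi_i(\theta_i\mid\hat\phi+h/\sqrt N)}{\pi_i(\theta_i\mid\hat\phi)}.$$
The first term tends to $\ln w$ in probability by (A1). Taylor's theorem and the information identity treat the sum, giving (c).

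For (d), the Hessian of $\ln f_N$ is at most $ce^{c|h|}$. Since $\ln f_N$ converges in measure on the unit ball, its value and gradient at $0$ are bounded. Hence $|\ln f_N|\le ce^{c|h|}$. The sum is at most $|h||S'|+ce^{c|h|}N^{-1}\sum_iF_i$ in absolute value, where $S'$ is the unclipped version of $S_\infty$. Both $S'$ and $N^{-1}\sum_iF_i$ are bounded in $L^4$ by (a). ∎

It suffices to prove the theorems along such subsequences, so we now fix the data. We pass to further subsequences freely.

Let $\Omega_k$ be the event that $\phi$ is closest to $\phi_k$. Under $R_k$, the pair $(h,S_\infty)$ converges to $\mathcal N(0,A^{-1})\otimes\mathcal N(0,M)$. By (c) and Le Cam's lemmas (van der Vaart, 1998, Chapter 6), $P(\cdot\mid\Omega_k)$ and $R_k$ are mutually contiguous. The pair is also asymptotically Gaussian under $P(\cdot\mid\Omega_k)$.

If $D_{\rm KL}(Q\|P)$ is bounded, then $Q$ is contiguous to $P$. Limits in $R_k$-probability then hold in $Q$-probability on $\Omega_k$.

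### A.3 Limits of Sparse Samplers

**Lemma 2.** *Let $\ell_N=X_N+\tau_N/2$, where $X_N$ is the terminal value of a continuous local martingale started at zero with finite total bracket $\tau_N$. If $\ell_N$ is bounded above in probability, then $(\ell_N,\tau_N)$ is tight. Every limit satisfies $\mathbb Ee^{-\ell}\le1$ and $\mathbb E\tau\le2\mathbb E\ell$.*

*Proof.* For $0<\lambda\le1$, the exponential supermartingale gives
$$\mathbb E\exp\big(-\lambda\ell_N+\tfrac12\lambda(1-\lambda)\tau_N\big)\le1.$$
This implies tightness and passes to the limit by Fatou's lemma. Apply Jensen's inequality and let $\lambda\to0$. ∎

For a sparse graph put $\delta=N^{-1}(\sum_{i\ge1}|\mathcal I_i|)^{1/2}$, so that $N^{-1/2}\le\delta\to0$. Call a local index a *hub* if it lies in more than $\delta N$ of the sets $\mathcal I_1,\dots,\mathcal I_N$. There are at most $\delta N$ hubs. Let $\mathcal H_s$ be generated by the global path and the hub paths up to time $s$.

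**Lemma 3.** *Let $\Pi$ be $R_k$ or $\mathbb B$. Let $f_i$ be a real function of the paths in $\mathcal I_i$ up to time $s$, with $|f_i|\le\delta^{-1/4}$. Then $\bar f=N^{-1}\sum_if_i$ satisfies*
$$\Pi\big(|\bar f-\mathbb E_\Pi[\bar f\mid\mathcal H_s]|>a\big)\le2\exp\big(-a^2/(2\sqrt\delta)\big).$$

*Proof.* This is a read-$k$ bound (Gavinsky et al., 2015). Condition on $\mathcal H_s$. The remaining paths are independent, and each enters at most $\delta N$ of the functions. The generalised Hölder inequality of Finner (1992) and Hoeffding's lemma give, conditionally,
$$\mathbb Ee^{\lambda(\bar f-\mathbb E\bar f)}\le\prod_i\big(\mathbb Ee^{\lambda\delta(f_i-\mathbb Ef_i)}\big)^{1/(\delta N)}\le e^{\lambda^2\sqrt\delta/2}.$$
Chernoff's bound finishes the proof. ∎

A *$k$-branch* of $Q$ is a sequence $Q'=Q(\cdot\mid E)$ that is contiguous to $R_k$, where $E\in\mathcal F_\epsilon$, $\epsilon\to0$ and $Q(E)\to q>0$. After time $\epsilon$, $B$ is still a Brownian motion under $Q'$. Write
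$$\ell=\ln\frac{dQ}{dP},\qquad\ln\frac{dQ}{dR}=\ell^{\rm early}+\ell^{\rm glo}+\ell^{\rm loc}.$$
The three Girsanov terms cover times before $\epsilon$, the global coordinate after $\epsilon$, and the local coordinates after $\epsilon$. The last two have energies $\tau^{\rm glo}$ and $\tau^{\rm loc}=\sum_i\tau_i$. Also write $S^I_s-S^I_\epsilon=D^I_s+V^I_s$, where
$$D^I_s=N^{-1/2}\sum_{i\in I}\int_\epsilon^s\sigma^ib^i\,ds',\qquad V^I_s=N^{-1/2}\sum_{i\in I}\int_\epsilon^s\sigma^i\,dB^i.$$

**Lemma 4.** *Let $G$ be sparse, let $Q$ be $G$-local, and let $Q'$ be a $k$-branch. Under $Q'$, the variable $h$ and all the variables just defined are tight. Take a joint limit in law, at rational times and at $\infty$, and keep the same letters. Then $S^I=D^I+V^I$, and:*

**(a)** *$V^I$ is a Gaussian martingale with covariance $\beta_IM(s)$. Its increments after $s$ are independent of limits of $\mathcal F_s$-measurable variables. Disjoint sets $I$ give independent processes.*

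**(b)** *$D^I_s=\beta_I\int_0^sdM\,v^I$, where $v^I$ is predictable for the filtration of $D^I$ and $\beta_I\int|v^I|^2_{dM}\le\tau^{\rm loc}$.*

**(c)** *Before the limit, for $s<\infty$, there is an $\mathcal H_s$-measurable $\hat D^I_s$ with $D^I_s-\hat D^I_s\to0$ in probability.*

**(d)** *If $D_{\rm KL}(Q\|P)$ is bounded, then $\mathbb E\ell\le\liminf\mathbb E_{Q'}\ell<\infty$. The limits of $|h|^2$, $|S_\infty|^2$, the three Girsanov terms and the two energies are integrable.*

*Proof.* Contiguity bounds $\ln(dQ/dR)$ above in probability. Each Girsanov term $\ell'$ satisfies $\mathbb E_{Q'}e^{-\ell'}\le1/Q(E)$, so each is tight. Lemmas 1 and 2 give the remaining tightness. By contiguity Lemma 1(b) holds under $Q'$, so (a) is the martingale central limit theorem.

For (b), completing the square gives, for each deterministic step function $\xi$,
$$2\int\xi^\top dD^I-\int|\xi|^2_{d\langle S^I\rangle}\le\tau^{\rm loc}.$$
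This passes to the limit simultaneously for all rational step functions. The Riesz representation theorem gives $v^I$. Taking left derivatives with respect to $\operatorname{tr}M$ gives a predictable version.

For (c), write $D^I_s=N^{-1}\sum_if_i$ with $f_i=\sqrt N\,1_{i\in I}\int_\epsilon^s\sigma^ib^i\,ds'$, set to zero where the integral is undefined. Then $|f_i|^2\le Nt_i\tau_i$, and Hölder's inequality gives
$$\frac1N\sum_i|f_i|^{4/3}\le\Big(\frac1N\sum_it_i^2\Big)^{1/3}(\tau^{\rm loc})^{2/3}.$$
The right side is tight, so clipping each $f_i$ at $\delta^{-1/4}$ changes the average by $o(1)$. Apply Lemma 3 under $R$ to each component, and use contiguity.

For (d), we have $\mathbb E_{Q'}\ell\le(D_{\rm KL}(Q\|P)+1)/Q(E)$ and $\mathbb E_{Q'}e^{-\ell}\le1/Q(E)$. Fatou's lemma gives the first claim. For bounded continuous $f\ge0$,
$$\mathbb E_{Q'}[e^{-\ell}f(h,S_\infty)1_{\Omega_k}]\le\mathbb E_P[f(h,S_\infty)1_{\Omega_k}]/Q(E).$$
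The limit on the right is a Gaussian integral. Hence $\mathbb E\exp(-\ell+c|h|^2+c|S_\infty|^2)<\infty$ for small $c>0$, and Jensen's inequality gives the second moments. By Lemma 1(c), the sum of the three Girsanov terms is integrable. Each has an integrable negative part, so each is integrable. Lemma 2 treats the energies. ∎

Suppose that $D_{\rm KL}(Q\|P)$ is bounded and that $E_1,\dots,E_K\in\mathcal F_\epsilon$ is a partition with $\epsilon\to0$, $Q(E_k\triangle\Omega_k)\to0$ and $Q(E_k)\to q_k$. Each $Q(\cdot\mid E_k)$ with $q_k>0$ is then a $k$-branch. Write $\mathbb E_k$ for expectation in its limit. The other cells contribute at least $Q(E_k)\ln Q(E_k)\to0$ to the relative entropy, so
$$\liminf D_{\rm KL}(Q\|P)\ge\sum_{k:\,q_k>0}q_k\,\mathbb E_k\ell.\tag{4}$$

## Appendix B Proof of Theorem 1

In Steps 1–4, $Q$ is any sequence of $G$-local samplers with $D_{\rm KL}(Q\|P)$ bounded.

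**Step 1: the global and hub paths determine the mode almost immediately.** Put $\lambda_N=(\sqrt\delta+\kappa_N)^{-1/2}$ and $\epsilon=\lambda_N/N$. Then $\epsilon\to0$ and $N\epsilon\to\infty$.

By (A3) there is a function $a(x)$ with $|a|\le1$ for which the numbers $X^{(k)}=\mathbb E_x[a(x)^\top m_k(x)]$ are distinct. By Chebyshev's inequality,
$$X:=\frac1{N\epsilon}\sum_ia(x_i)^\top Y^i_\epsilon\to X^{(k)}\quad\text{in }R_k\text{-probability}.\tag{5}$$
Under $Q$ we have $X=N^{-1}\sum_if_i+o(1)$ in probability, where $f_i=\epsilon^{-1}\int_0^\epsilon a(x_i)^\top u^i\,ds$.

Let $\bar u$ be the drift of the Föllmer law $\bar R=K^{-1}\sum_kR_k$. Then
$$\frac1N\sum_if_i^2\le\frac2{N\epsilon}\int_0^\epsilon|u-\bar u|^2ds+\frac2{N\epsilon}\sum_{i\ge1}\int_0^\epsilon|\bar u^i|^2ds.$$
The law $Q$ is contiguous to $\bar R$. The first term is therefore tight by Lemma 2. The second is tight because its $\bar R$-mean is bounded. So we may clip the $f_i$ at $\delta^{-1/4}$.

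Let $\bar f$ be the clipped average and $\hat X=\mathbb E_{\mathbb B}[\bar f\mid\mathcal H_\epsilon]$. On $\mathcal F_\epsilon$,
$$D_{\rm KL}(R_k\|\mathbb B)\le\frac\epsilon2\,\mathbb E_{R_k}\Big[N\kappa_N|\phi|^2+\sum_i|\theta_i|^2\Big]=O(\lambda_N)=o(\delta^{-1/2}).$$
Combine Lemma 3 under $\mathbb B$ with the entropy inequality
$$R_k(\mathcal A)\le\frac{D_{\rm KL}(R_k\|\mathbb B)+\ln2}{\ln(1/\mathbb B(\mathcal A))}.$$
This gives $\bar f-\hat X\to0$ in probability under every $R_k$, and hence under $Q$.

Let $E_k\in\mathcal H_\epsilon$ be the event that $\hat X$ is closest to $X^{(k)}$, with ties broken by index. By (5), $Q(E_k\triangle\Omega_k)\to0$, so (4) applies.

On $\mathcal H_\epsilon$, the sum in the entropy bound runs over hubs only. By Cauchy–Schwarz the bound becomes $O(\lambda_N(\kappa_N+\sqrt\delta))\to0$. Thus $R_k(E_k)-\mathbb B(E_k)\to0$, and
$$\bar q_k:=\lim R_k(E_k)\quad\text{satisfies}\quad\sum_k\bar q_k=1.\tag{6}$$
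We now fix a branch and drop its index.

**Step 2: the cost of the global coordinate.** Put $T=\kappa_N^{-1/2}$ and $r_0=\kappa_NT\to0$. Define
$$\frac{dR'}{dR}=\Xi^{-1}\exp\big(h^\top S_T-\tfrac12|h|^2_M\big),$$
where $\Xi$ is the $R$-conditional mean of the exponential given $\mathcal F_T$. Under $R$ and given $\mathcal F_T$, the law of $h$ is $\mathcal N((A+r_0)^{-1}Z_{r_0},(A+r_0)^{-1})$. Since $Z_{r_0}\to0$ and $S_T-S_\infty\to0$,
$$\ln\Xi=\tfrac12|S_\infty|^2_{C^{-1}}-\tfrac12\ln\det(CA^{-1})+o_R(1).$$

The law $R'$ differs from $R$ only in that, for $r>r_0$, the drift of $Z$ is $\hat h_r=(C+r)^{-1}(Z_r+S_T)$. Let $\ell^b$ and $\ell^c$ be the Girsanov terms of the global coordinate after $T$, relative to $R$ and $R'$ respectively. Put $\ell^a=\ln(dQ/dR)-\ell^b$. Then $\ln(dQ/dR')=\ell^a+\ell^c$, and Lemma 1(c) gives
$$\ell=\ell^a+\ell^c-\ln\Xi-\ln w+o(1).$$
As in Lemma 4, $\ell^a$ and $\ell^c$ are tight with integrable limits.

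Let $b'$ be the drift of $Z$ relative to $R'$. Then $d\hat h_r=(C+r)^{-1}(b'dr+dB^0)$ and $\hat h_\infty=h$. Put
$$\zeta=\int_{r_0}^\infty(C+r)^{-1}dB^0,\qquad\mu=h-\zeta.$$
The variable $\zeta$ is $\mathcal N(0,(C+r_0)^{-1})$ and independent of $\mathcal F_T$. The variable $\mu$ is a function of the paths in $\mathcal I_0$. Cauchy–Schwarz gives $|\mu-\hat h_{r_0}|^2_{C+r_0}\le\int|b'|^2dr$.

Include these variables in the joint limit. By Lemma 2, $2\mathbb E\ell^c\ge\mathbb E|\mu-C^{-1}S_\infty|^2_C$.

Let $J$ and $U$ be the non-hub local indices inside and outside $\mathcal I_0$. Then $\beta_J=\beta$ and $\beta_U=\bar\beta:=1-\beta$. In the limit $S=S^J+S^U$. Define
$$\mathcal D=\sigma(D^J,D^U),\qquad\mathcal G=\sigma(D^J,D^U,S^J,\mu),\qquad\bar S=\mathbb E[S_\infty\mid\mathcal G].$$
Since $\mu$ is $\mathcal G$-measurable, we obtain
$$2\mathbb E\ell\ge2\mathbb E\ell^a-\mathbb E|\bar S|^2_{C^{-1}}+\mathbb E|\mu-C^{-1}\bar S|_C^2+\ln\det(CA^{-1})-2\ln w.\tag{7}$$

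**Step 3: the cost of information.** Let $\xi^J$ and $\xi^U$ be step processes on a finite rational grid. Suppose their coefficients are square-integrable and are measurable for $\mathcal D$ and $\mathcal G$ respectively. They need not be adapted. Put
$$\Gamma_I=\int\xi^{I\top}dS^I-\frac{\beta_I}2\int|\xi^I|^2_{dM}.$$
We claim that
$$\mathbb E\ell^a\ge\ln(q/\bar q)+\mathbb E[\Gamma_J+\Gamma_U].\tag{8}$$

By density, assume that the coefficients are bounded continuous functions of finitely many generators, with processes evaluated at finite times. Define them before the limit by using $\hat D$ in place of $D$. Let $f_I=\min(e^{\Gamma_I},\lambda)$. Then
$$\mathbb E_{Q'}[e^{-\ell^a}f_Jf_U]\le\mathbb E_R[e^{\ell^b}f_Jf_U1_E]/Q(E).$$
We integrate the right side in three stages.

1. Condition on all paths outside $U$. They determine $\xi^U$, $f_J$, $e^{\ell^b}$ and $E$, and they are independent of $S^U$. By the central limit theorem, the conditional mean of $f_U$ is at most $1+o(1)$, uniformly over bounded coefficients.
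2. Condition on $\mathcal F_T$, which determines $f_J$ and $E$ for large $N$. The conditional mean of $e^{\ell^b}$ is at most $1$.
3. Condition on $\mathcal H_\infty$, which determines $\xi^J$ and $E$ and is independent of $S^J$. The conditional mean of $f_J$ is at most $1+o(1)$.

The right side is thus at most $\bar q/q+o(1)$. Let $N\to\infty$ and then $\lambda\to\infty$. Jensen's inequality gives (8), and in particular $\bar q>0$.

Put $n^J_s=\mathbb E[V^J_s\mid\mathcal D]$ and $n^U_s=\mathbb E[V^U_s\mid\mathcal G]$. Given *arbitrary* square-integrable step processes $\xi^J,\xi^U$, apply (8) to their conditional expectations. Jensen's inequality yields
$$2\mathbb E\ell^a-2\ln\frac q{\bar q}\ge\sum_{I=J,U}\mathbb E\Big[2\int\xi^{I\top}d(D^I+n^I)-\beta_I\int|\xi^I|^2_{dM}\Big].\tag{9}$$
By $L^2$ continuity, the last step may extend to $\infty$.

**Step 4: signalling does not pay.** Variables without a time index are now evaluated at $\infty$, and $\|y\|^2$ means $\mathbb E|y|^2_{C^{-1}}$. Put
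$$n=n^J+n^U,\qquad z=D^J+D^U+n,\qquad n^\perp=\bar\beta n^J-\beta n^U.$$
Suppose first that $0<\beta<1$. In (9) choose
$$\xi^J=C^{-1}z+\bar\beta(\chi+v),\qquad\xi^U=C^{-1}z-\beta(\chi+v),\qquad\chi=\frac{C^{-1}n^\perp}{\beta\bar\beta},$$
where $v$ is a bounded step process, predictable for the filtration of $(D^J,D^U)$. By Lemma 4(a), $\mathbb E\int v^\top dn^\perp=0$. By Lemma 4(b), the right side of (9) equals
$$\mathbb E\big[2z^\top C^{-1}z-|C^{-1}z|_M^2+2\chi^\top n^\perp\big]+\beta\bar\beta\,\mathbb E\Big[2\int(\chi+v)^\top dM\,(v^J-v^U)-\int|\chi+v|^2_{dM}\Big].$$
Let $v\to v^J-v^U$ in $L^2$. The last expectation tends to $\mathbb E\int|v^J-v^U|^2_{dM}-\mathbb E|\chi|^2_M$. Using $M=C-A$, we get
$$2\mathbb E\ell^a-2\ln\frac q{\bar q}\ge\|z\|^2+\mathbb E|C^{-1}z|_A^2+\frac{\|n^\perp\|^2}{\beta\bar\beta}.\tag{10}$$
If $\beta\in\{0,1\}$, then $n^\perp=0$ and we take $\chi=v=0$. In that case (10) and the formulas below hold with the terms in $n^\perp$ omitted.

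We have $\bar S=V^J+D^J+D^U+n^U$. The variable $V^J$ is $\mathcal G$-measurable and uncorrelated with $V^U$, so it is orthogonal to $n^U$. Its inner product with $D^J+D^U$ equals that of $n^J$. Expanding the square gives
$$\|\bar S\|^2=\beta\operatorname{tr}(C^{-1}M)+\|z\|^2-\|n\|^2+\|n^U\|^2.$$
Since $n^U=\bar\beta n-n^\perp$, convexity gives $\|n^U\|^2\le\bar\beta\|n\|^2+\|n^\perp\|^2/\beta$. Combining these facts with (7) and (10),
$$\mathbb E\ell\ge\ln(q/\bar q)+g-\ln w+\rho/2,$$
where
$$\rho=\mathbb E|\mu-C^{-1}\bar S|_C^2+\mathbb E|C^{-1}z|_A^2+\beta\|n\|^2+\|n^\perp\|^2/\bar\beta.$$
By (6), $\sum_kq_k\ln(q_k/\bar q_k)\ge0$. So (4) gives
$$\liminf D_{\rm KL}(Q\|P)\ge\sum_kq_k\,(g_k-\ln w_k+\rho_k/2).\tag{11}$$

**Step 5: a matching Markov sampler.** Fix $k$ and $\lambda$, and now let $J=\mathcal I_0\setminus\{0\}$. Give the local coordinates their drifts under $R_k$. With $y_r=[S^J_{r/\kappa_N}]_\lambda$, let
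$$dZ_r=(C+r)^{-1}(Z_r+y_r)\,dr+dB^0_r.$$
This drift is $G$-local and Markov. The process $\bar h_r=(C+r)^{-1}Z_r$ satisfies
$$d\bar h_r=(C+r)^{-2}y_r\,dr+(C+r)^{-1}dB^0_r,\qquad b^0_r=(C+r)^{-1}y_r-(A+r)^{-1}M\bar h_r.$$
For each $r>0$, $y_r-y_\infty\to0$ in $L^2$. By dominated convergence we may replace $y_r$ by $y=y_\infty$ when computing the limits of $h$ and of the expected energy. Then $Z$ is, given $y$, the Föllmer process of $\mathcal N(C^{-1}y,C^{-1})$. Hence
$$D_{\rm KL}(Q\|R)=\mathbb E\,D_{\rm KL}\big(\mathcal N(C^{-1}y,C^{-1})\,\|\,\mathcal N(0,A^{-1})\big)+o(1).$$
The variable $h$ is bounded plus Gaussian, so Lemma 1(d) allows us to take expectations in Lemma 1(c). Subtracting,
$$D_{\rm KL}(Q\|P)=\tfrac12\ln\det(CA^{-1})-\ln w+\tfrac12\mathbb E\big[|y|^2_{C^{-1}}-2y^\top C^{-1}S^J_\infty\big]+o(1).$$
This tends to $g_k-\ln w_k$ as $N\to\infty$ and then $\lambda\to\infty$. Together with (11), it proves the formula for the gap.

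Suppose the minimising $k$ is unique. For a near-minimiser, (11) forces $q_k=1$ and $\rho_k=0$. The latter gives $\bar S=V^J$ and $h=C^{-1}V^J+\zeta$. Here $V^J\sim\mathcal N(0,\beta M)$ and $\zeta\sim\mathcal N(0,C^{-1})$ are independent, which gives the stated limit. ∎

## Appendix C Proof of Theorem 2

For a decoupled sampler, $B^1,\dots,B^N$ remain Brownian motions when the filtration is enlarged by the whole global path. Indeed, $W^1,\dots,W^N$ have this property under $R$. The density $dQ/dR$ is a function of the global path times the exponential of the local Girsanov term, so Girsanov's theorem applies in the enlarged filtration. In particular, $V$ is independent of $h$ in the limit of any branch.

### C.1 A Quadratic Problem Within One Mode

Let $B^0$ be a Brownian motion in some filtration. Let $b_r$ be adapted, and let $v_s$ be known at time $\kappa s$. Define
$$h(b)=\int_0^\infty(A+r)^{-1}(b\,dr+dB^0),\qquad\mathcal J(b,v)=\frac12\mathbb E\int|b|^2dr+\frac12\mathbb E\int|v_s-h(b)|^2_{dM}.$$
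Put
$$h^*_r=\int_0^r\Lambda^{-1}dB^0,\qquad L_r=\int_0^rM(r'/\kappa)\Lambda(r')^{-1}dB^0_{r'},\qquad b^*_r=-(A+r)^{-1}L_r,\qquad v^*_s=h^*_{\kappa s}.$$

**Lemma 5.** *We have $h(b^*)=h^*_\infty$ and $\mathcal J(b^*,v^*)=g(\kappa)$. Moreover,*
$$\mathcal J(b,v)\ge g(\kappa)+\tfrac12\mathbb E\int|b-b^*|^2dr.$$

*Proof.* The stochastic Fubini theorem gives $h(b^*)=h^*_\infty$ and $\int dM(s)(h^*_\infty-v^*_s)=L_\infty$. With $\tilde M=M(r/\kappa)$, Itô's isometry gives
$$2\mathcal J(b^*,v^*)=\int\operatorname{tr}\big[\Lambda^{-1}\tilde M(A+r)^{-1}\tilde M\Lambda^{-1}+\Lambda^{-1}\tilde M\Lambda^{-1}\big]dr=\int\operatorname{tr}\big[\Lambda^{-1}\tilde M(A+r)^{-1}\big]dr=2g(\kappa).$$
Expand the quadratic functional $\mathcal J$ around $(b^*,v^*)$. The linear term in $v-v^*$ vanishes because $h^*$ is a martingale. The linear term in $b-b^*$ is
$$\mathbb E\int(b-b^*)^\top\big[b^*_r+(A+r)^{-1}L_\infty\big]dr,$$
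which vanishes because $L$ is a martingale. ∎

### C.2 Lower Bound for Finite $\kappa$

Let $Q$ be decoupled with $D_{\rm KL}(Q\|P)$ bounded, and put $\epsilon=N^{-3/4}$. Let $E_k$ be the event that $Y^0_\epsilon/(\epsilon\sqrt{N\kappa_N})$ is closest to $\phi_k$. Since $N\kappa_N\epsilon\to\infty$, (4) applies.

**After time $\epsilon$.** In a branch, add the tight paths $B^0$ and $\int b^0dr$, started at $r=\kappa_N\epsilon$, to the joint limit. In the limit $\int|b^0|^2dr\le\tau^{\rm glo}$. Moreover, $B^0$ is Brownian in the filtration generated by these paths up to $r$ and by $D$ up to $r/\kappa$.

Integrating (3) gives $h=h(b^0)$ in the limit. Here we use that $Z_{\kappa_N\epsilon}\to0$ and that the tail of the integral beyond $r$ is $O(r^{-1/2})$ in probability, uniformly in $N$. Lemmas 1(c), 2 and 4(b), with $\mathbb E[h^\top V_\infty]=0$, now give
$$\mathbb E_k\ell\ge\mathbb E_k\ell^{\rm early}-\ln w_k+\mathcal J_k(b^0,v).\tag{12}$$

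**Before time $\epsilon$.** Put $a_k=\sqrt{N\kappa_N}\,\hat\phi_k$ and $\mathbf m_k=(\mathbb E_{R_k}\theta_i)_{i\le N}$. Let $\mathbb B_k$ be Brownian motion with constant drift $(a_k,\mathbf m_k)$. Under $R_k$ the drift of $Y^i$ is a martingale with integrand $\mathrm{Cov}(\theta_i\mid\mathcal F_s)$. So on $\mathcal F_\epsilon$,
$$D_{\rm KL}(R_k\|\mathbb B_k)=O(\kappa_N\epsilon+N\epsilon^2)\to0.$$
We may therefore compute $\ell^{\rm early}$ relative to $\mathbb B_k$. Its global and local Girsanov terms have integrable limits, as in Lemma 4(d). Lemma 2 applies to the local term under $Q(\cdot\mid E_k)$, because $E_k$ depends only on the global path. Hence $\mathbb E_k\ell^{\rm early}\ge\mathbb E_kH_k(\epsilon)$, where
$$H_k(s)=\int_0^s(u^0-a_k)^\top dB^0+\frac12\int_0^s\big(|u^0-a_k|^2+|u^{\rm loc}-\mathbf m_k|^2\big)ds'$$
and $u^{\rm loc}=(u^1,\dots,u^N)$.

Fix $\eta'>\eta$ and put
$$\Psi=\Big(\sum_kq_ke^{-H_k/\eta'}\Big)^{\eta'}.$$
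Let bars and $\mathrm{Var}$ denote means and total variances under the weights proportional to $q_ke^{-H_k/\eta'}$. Itô's formula gives
$$\frac{d\Psi}\Psi=(\bar a-u^0)^\top dB^0-\frac12\Big[|u^{\rm loc}-\bar{\mathbf m}|^2+\mathrm{Var}(\mathbf m)-\Big(\frac1{\eta'}-1\Big)\mathrm{Var}(a)\Big]ds.$$
A variance is half the mean squared distance between two independent draws. By (2), for $k\neq l$,
$$|\mathbf m_k-\mathbf m_l|^2/|a_k-a_l|^2\to\varrho/\kappa=1/\eta-1.$$
So $\Psi$ is a supermartingale for large $N$, and
$$\sum_k\mathbb E_Q\big[1_{E_k}\,q_k^{\eta'}e^{-H_k(\epsilon)}\big]\le1.$$
Pass to the limit, apply Jensen's inequality, and let $\eta'\downarrow\eta$. This gives $\sum_kq_k\mathbb E_kH_k(\epsilon)\ge\eta\sum_kq_k\ln q_k$.

Let $\Delta$ be the limit claimed in Theorem 2. By (4), (12) and Lemma 5,
$$\liminf D_{\rm KL}(Q\|P)\ge\Delta+\eta D_{\rm KL}(q\|q^*)+\frac12\sum_kq_k\,\mathbb E_k\int|b^0-b^*|^2dr.\tag{13}$$

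### C.3 Upper Bound for $\kappa\le\infty$

**Construction.** Fix $\lambda$ and put $\epsilon=\lambda/(N\kappa_N)$. Let $\tilde B$ be $B^0$ rescaled to the clock $N\kappa_Ns\in[0,\lambda]$. On this clock solve the Wonham filter equation
$$d\nu_k=\eta^{-1}\nu_k(\phi_k-\bar\phi)^\top d\tilde B,\qquad\bar\phi=\sum_k\nu_k\phi_k,\qquad\nu(0)=q^*.$$
Up to time $\epsilon$ use the drifts $u^0=\sum_k\nu_ka_k$ and $u^{\rm loc}=\sum_k\nu_k\mathbf m_k$.

Let $k^*$ maximise $\nu_k(\lambda)$. After time $\epsilon$ use the following drifts relative to $R_{k^*}$:
$$b^0=b^*,\qquad b^i_s=N^{-1/2}\sigma_s^{i\top}[h^*_{\kappa_Ns}]_\lambda.$$
Here the integrals of C.1 start at $r=\kappa_N\epsilon$. The processes $\nu$, $L$ and $h^*$ solve Lipschitz equations driven by the global path, so this sampler is decoupled.

**Uniform integrability.** Condition on the global path. The energy of the local coordinates relative to $R=R_{k^*}$ is at most
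$$c\Big(1+\operatorname{tr}\langle S\rangle_\infty+\sum_i\int_0^\epsilon|\mathbb E_R[\theta_i\mid\mathcal F_s]|^2ds\Big).$$
This has bounded exponential moments of every order under $R$, by Lemma 1(a), Jensen's inequality and $\epsilon=O(1/N)$. Novikov's criterion shows that the sampler exists. The conditional density of the local paths also has bounded moments of every order.

The variable $h$ is bounded plus Gaussian, and the global Girsanov term is bounded in $L^2$. Lemma 1(d) and Hölder's inequality therefore bound $\ell$ in $L^2(Q)$. So expectations converge to those of the limits.

**Value.** The local stochastic integrals have conditional mean zero given the global path. By (2), $\mathbb E_x|m_k-\sum_l\nu_lm_l|^2=\varrho|\phi_k-\bar\phi|^2$. When $\kappa=\infty$, the local part of $H_k$ vanishes in the limit without (2). In both cases, Itô's formula for $\ln\nu_k$ gives
$$H_k(\epsilon)=\eta\ln\big(q^*_k/\nu_k(\lambda)\big)+o(1).$$
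By Lemma 1(b), the computation behind (12) now holds with equality. Hence
$$\lim_ND_{\rm KL}(Q\|P)=\mathbb E\Big[\eta\ln\frac{q^*_{k^*}}{\nu_{k^*}(\lambda)}-\ln w_{k^*}+\mathcal J_{k^*}(b^*,[v^*]_\lambda)\Big].$$
The bounded martingale $\nu$ converges and has a finite bracket, so its limit is a vertex of the simplex. It reaches vertex $k$ with probability $q_k^*$. Since $\nu_{k^*}\ge1/K$, the right side tends to $\Delta$ as $\lambda\to\infty$.

For finite $\kappa$, (13) now forces every near-minimiser to have $q=q^*$ and $b^0=b^*$. Thus $h=h^*_\infty\sim\mathcal N(0,\int\Lambda^{-2}dr)$ in each branch. For $\kappa=\infty$ we have $\Delta=0$, and the claims follow from Pinsker's inequality and (A1). ∎

## Appendix D Proof of Corollary 1

Theorem 2 gives $1\Rightarrow2$, and Pinsker's inequality gives $2\Rightarrow3$. Suppose that statement 3 holds while $\kappa_N$ is bounded along a subsequence. Choose $k$ and a rational $s$ with $M_k(s)\ne0$.

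Take $\epsilon=N^{-1/2}$, and let $E$ be the event that the statistic $X$ in (5) is closest to $X^{(k)}$. Then $Q'=Q(\cdot\mid E)$ is within $o(1)$ of $P(\cdot\mid\Omega_k)$ in total variation. So it is a $k$-branch, mutually contiguous with $R=R_k$.

Let $I$ be the set of non-hub local indices. Under $R$, the process $S^I$ is independent of $(h,\hat D^I_s)$. Apply Lemma 1(c) and Le Cam's third lemma. In the limit under $Q'$, the variable $S^I_s-M(s)h$ is $\mathcal N(0,M(s))$ and independent of $(h,D^I_s)$. But Lemma 4(a) says that
$$V^I_s=\big(S^I_s-M(s)h\big)+\big(M(s)h-D^I_s\big)$$
is also $\mathcal N(0,M(s))$. Comparing characteristic functions gives $D^I_s=M(s)h$.

Hence $\hat D^I_s-M(s)h\to0$ in $R$-probability. This is impossible. The variable $\hat D^I_s$ is $\mathcal H_s$-measurable, while under $R$ and given $\mathcal H_s$, $h$ is Gaussian with covariance $(A+\kappa_Ns)^{-1}$, which is bounded below. ∎

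## Appendix E Proof of Theorem 3

Let $a_i(s,y,\phi)$ be the mean of the density proportional to $e^{y^\top\theta-s|\theta|^2/2}\pi_i(\theta\mid\phi)$. By the Bakry–Émery criterion and Holley–Stroock perturbation (Bakry et al., 2014), this density has Poincaré constant at most $e^\omega/(\alpha+s)$. Since $\nabla_ya_i=\mathrm{Cov}(\theta)$ and $\nabla_\phi a_i=\mathrm{Cov}(\theta,\nabla_\phi\ln\pi_i)$,
$$\|\nabla_ya_i\|_{\rm op}\le\frac{e^\omega}{\alpha+s},\qquad\|\nabla_\phi a_i\|_{\rm op}\le\frac{Le^\omega}{\alpha+s}.$$

Let the global coordinate follow the Föllmer process of $\pi_0$, and put $\bar\phi_s=\mathbb E[\phi\mid Y^0_s]$. Give coordinate $i$ the drift $a_i(s,Y^i_s,\bar\phi_s)$. This drift is decoupled, Markov and Lipschitz in $Y^i$.

The global path has the same law under $P$ and $Q$, and it determines $\phi$. Given this path, the local coordinates under $P$ are independent with drifts $a_i(s,Y^i_s,\phi)$. Write $\mathrm{mmse}(t)=\mathbb E|\phi-\mathbb E[\phi\mid\sqrt t\phi+\xi]|^2$. The chain rule and Girsanov's theorem give
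$$D_{\rm KL}(Q\|P)\le\frac{NL^2e^{2\omega}}2\int_0^\infty\frac{\mathrm{mmse}(N\kappa_Ns)}{(\alpha+s)^2}ds\le\frac{NL^2e^{2\omega}}{2\alpha^2}\int_0^\alpha\mathrm{mmse}(N\kappa_Ns)\,ds.$$
The second inequality holds because $\mathrm{mmse}$ is nonincreasing, while $\alpha^2/(\alpha+s)^2$ is at most $1$ and has integral $\alpha$. The identity $I(\phi;\sqrt t\phi+\xi)=\frac12\int_0^t\mathrm{mmse}$ (Guo et al., 2005) gives the stated bound. Data processing gives the bound for $Q_1$.

For the last claim, condition on the index of the nearest $\hat\phi_k$, which costs at most $\ln K$. Then apply the Gaussian channel capacity bound and concavity of the logarithm. ∎
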